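\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\GB}{\hat G_n^{\mathrm B}}
\newcommand{\1}{\mathbf{1}}

\begin{document}
\title{Bayes and maximum likelihood can be polynomially suboptimal for $L^1$-Wasserstein deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the nonparametric maximum likelihood estimator (MLE) and the Dirichlet process Bayes estimator recover a mixing distribution on $[0,1]^d$ at the minimax $L^1$-Wasserstein rate under ordinary smooth errors. In general they do not. Suppose that the reciprocal of the error's characteristic function is a polynomial of size $1+\sum_j|t_j|^{m_j}$, with $\sum_j1/m_j<1$, and that unit shifts change the error density by at most a bounded factor. Put $\beta=\max_jm_j$ and $Q=\beta\sum_j1/m_j$. The minimax rate is $n^{-1/(2\beta+d)}$. We prove that the maximal risk of the MLE has exact order $n^{-1/(2\beta+Q)}$. The same holds, up to logarithms, for the Bayes estimator when the base measure has a continuous positive density. Unless all the $m_j$ are equal, both procedures therefore lose a power of $n$, although the MLE is minimax for the sampling density. Adding Gaussian noise to the data restores the minimax rate for both, up to logarithms. On the line, we construct heavy-tailed error densities with the Fourier decay of the Laplace law under which both estimators converge arbitrarily slowly, along a subsequence, at a fixed uniform mixing distribution.
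\end{abstract}

\section{Introduction}
Let $X_1,\ldots,X_n$ be independent copies of
\[X=Y+Z,\]
where $Y$ and $Z$ are independent random vectors in $\R^d$. The error $Z$ has a known density $f$. The law $G_0$ of $Y$ is an unknown element of the set $\G$ of all probability measures on $\Y:=[0,1]^d$. Writing $p_G:=G\ast f$, the observations have density $p_0:=p_{G_0}$. An estimator $\tilde G_n$ is judged by its maximal risk in the $L^1$-Wasserstein metric,
\[R_n(\tilde G_n):=\sup_{G_0\in\G}E\,W_1(\tilde G_n,G_0).\]
Two estimators are standard, and neither needs a bandwidth. The MLE $\hat G_n$ is any measurable maximizer of $\prod_ip_G(X_i)$ over $\G$. The Bayes estimator $\GB$ is the posterior mean of $G$ under a Dirichlet process prior $\Pi$. Its base measure $\alpha$ is assumed throughout to have a continuous positive density on $\Y$.

For Laplace errors on the line, the minimax $W_1$-rate is $n^{-1/5}$ (Dedecker \emph{et al.} 2015). Slower upper bounds were obtained for the Dirichlet process posterior by Nguyen (2013) and Gao and van der Vaart (2016), and for both estimators by Scricciolo (2018). The last article asks whether the two estimators are rate-optimal, first for Laplace errors and then for general kernels with algebraically decaying Fourier transforms. Later work has improved the upper bounds. Rousseau and Scricciolo (2024) reach $n^{-1/5}$, up to logarithms, with a smoothed prior, and treat multivariate errors with independent coordinates by a kernel method. Xiong \emph{et al.} (2026) obtain $n^{-3/16}\sqrt{\log n}$ for the MLE. Bariletto \emph{et al.} (2026) use differential operators to invert ordinary smooth mixtures. These results leave open whether a polynomial gap to the minimax rate can be a property of the estimators themselves.

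We show that it can, and determine the gap for a class of errors that generalizes the Laplace law. Except in Sect.~\ref{sec:line} and Appendix E, $f$ is a continuous density such that
\begin{description}
\item[(A1)] $\Phi:=1/\hat f$ is a polynomial and $|\Phi(t)|\asymp1+\sum_{j=1}^d|t_j|^{m_j}$ on $\R^d$, for positive integers $m_1\le\dots\le m_d$ with $\sum_j1/m_j<1$;
\item[(A2)] $f(x+u)\le Cf(x)$ for all $x\in\R^d$ and $|u|\le1$.
\end{description}
Define
\[\beta:=m_d,\qquad a_j:=\beta/m_j,\qquad Q:=\sum_{j=1}^da_j,\qquad \rho_n:=n^{-1/(2\beta+Q)}.\]
Then $d\le Q<\beta$, and $Q=d$ if and only if all the $m_j$ are equal. The Laplace density has $d=Q=1$ and $\beta=2$.

\begin{example}\label{ex}
Let $T,T'$ be gamma variables with unit scale and integer shape $k>(d+1)/4$, let $W$ be standard normal in $\R^{d-1}$, $d\ge2$, and let the three be independent. Put
\[Z:=\big(T-T',\ \sqrt{2(T+T')}\,W\big).\]
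This is the difference of two independent errors, each made of a random delay and the diffusion that occurs during it. With $t=(t_1,t')$,
\[\hat f(t)=\big\{t_1^2+(1+|t'|^2)^2\big\}^{-k},\qquad
f(x)\propto\int_{|x_1|}^\infty(s^2-x_1^2)^{k-1}s^{-(d-1)/2}e^{-s-|x'|^2/(4s)}\,\d s.\]
So (A1) holds with $\beta=4k$ and $Q=d+1$. For (A2), note that the range $s\le1$ contributes at most a constant times the range $2\le s\le3$. On $s\ge1$, replace $s$ by $s+1$ and use $|x'+u'|^2/(s+1)\le|x'|^2/s+|u'|^2$.
\end{example}

Our main results are that
\[R_n(\hat G_n)\asymp\rho_n,\qquad \rho_n(\log n)^{-A}\lesssim R_n(\GB)\lesssim\rho_n\log n\]
for a constant $A$, whereas the minimax rate is $n^{-1/(2\beta+d)}$. In Example \ref{ex} with $d=2$ and $k=1$, the marginal errors are a Laplace variable and a sum of two Laplace variables. The minimax rate is $n^{-1/10}$, and both procedures have exponent $1/11$. They recover the exponent $1/10$ if independent noise is first added to the data. We also show that, on the line, algebraic Fourier decay alone guarantees no rate for either procedure.

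The reason for the gap is as follows. The likelihood resolves $G_0$ on boxes with sides $\rho_n^{a_1},\ldots,\rho_n^{a_d}$, and both procedures behave as if they had about one atom per box. Precision along the short sides is of no use for $W_1$, which is governed by the longest side. An estimator that pools the boxes into cubes can resolve smaller cubes. The work lies in proving that Bayes and maximum likelihood do not pool.

Known examples of suboptimal minimum contrast estimators, such as those of Birg\'e and Massart (1993) and Chatterjee (2014), concern the intrinsic loss of the model. Here the model is convex, has a finite entropy integral, and its MLE is minimax in the Hellinger metric. Posterior lower bounds through prior mass were developed by Castillo (2008), and non-intrinsic losses are studied by Hoffmann \emph{et al.} (2015). Our bound on the effective support of the MLE is a leave-one-out analogue of the degrees of freedom identity of Meyer and Woodroofe (2000); compare the self-regularization theorem of Polyanskiy and Wu (2020). Coarsening or smoothing the data is a known remedy for \emph{inconsistent} MLEs (Maathuis and Wellner 2008; Seo and Lindsay 2013).

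\medskip
\noindent\emph{Organization}. Sects.~\ref{sec:bayes} and \ref{sec:ml} treat the Bayes estimator and the MLE. Sect.~\ref{sec:minimax} compares them with the minimax rate and gives the repair. Kernels on the line are considered in Sect.~\ref{sec:line}, and Sect.~\ref{sec:final} discusses the scope of the results. Appendices A and B contain auxiliary lemmas, and Appendices C--E the proofs of the lower bounds for the two estimators.

\medskip
\noindent\emph{Notation}.

\noindent\textsf{Calculus}
\begin{itemize}
\item[--] Constants in $\lesssim$, $\gtrsim$ and $\asymp$, and generic constants $C,c'>0$, may depend on $f$ and $\alpha$ but not on $n$ or $G_0$. The sample size is taken to be large.
\item[--] $\hat f(t):=\int e^{it\cdot x}f(x)\,\d x$. For a multi-index $\gamma$, $a\cdot\gamma:=\sum_ja_j\gamma_j$.
\item[--] For a signed measure or density $\nu$, $\|\nu\|$ is its total variation and $p_\nu:=\nu\ast f$. We put $\|p\|_*:=\sup_x|p(x)|/f(x)$.
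\end{itemize}
\textsf{Likelihood and metrics}
\begin{itemize}
\item[--] $P_0$ is the law of $X$, $\Pn$ the empirical measure, and $\Pi_n$ the posterior distribution.
\item[--] $\ell(G):=n\Pn\log(p_G/p_0)$, $K(G):=P_0\log(p_0/p_G)$ and $N_n:=\rho_n^{-Q}=n\rho_n^{2\beta}$.
\item[--] $d_{\mathrm H}$ is the Hellinger distance. $W_1(G,G')$ is the supremum of $\int\psi\,\d(G-G')$ over $1$-Lipschitz $\psi$.
\end{itemize}
\textsf{Cells}
\begin{itemize}
\item[--] A \emph{scale} is a number $h=B^{-i}$, where $i\ge0$ is an integer and $B:=2^{m_1\cdots m_d}$. The \emph{$h$-cells} are the $h^{-Q}$ congruent boxes with sides $h^{a_1},\ldots,h^{a_d}$ that partition $\Y$. These partitions are nested.
\item[--] A cell $c$ has lower corner $y_c$, and $c^*$ is the open concentric box three times as large. A smooth function $\psi$ is \emph{adapted} to the $h$-cell $c$ if it is supported in $c^*$ and $|\partial^\gamma\psi|\lesssim h^{-a\cdot\gamma}$ for each $\gamma$. We fix adapted functions $\chi_c\ge0$ that equal one on $c$.
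\end{itemize}

\section{Rates of convergence for $L^1$-Wasserstein deconvolution of Dirichlet mixtures}\label{sec:bayes}
We first determine the exponent of the Bayes estimator. The lower bound also applies to draws from the posterior.

\begin{theorem}\label{thm:bayes}
Assume {\rm(A1)} and {\rm(A2)}. There is a finite constant $A$ such that
\[\rho_n(\log n)^{-A}\lesssim R_n(\GB)\lesssim\rho_n\log n,\qquad \sup_{G_0\in\G}E\,d_{\mathrm H}(p_{\GB},p_0)\lesssim\rho_n^\beta\log n.\]
Moreover, there are mixing distributions $G_{0,n}$, with smooth densities between $1/2$ and $3/2$, under which
\[\Pi_n\big(W_1(G,G_{0,n})\le\rho_n(\log n)^{-A}\big)\to0\quad\text{in probability}.\]
\end{theorem}

\begin{proof}
We prove the upper bounds here and the lower bounds in Appendix C. By Lemma \ref{lem:lik}, there is a random variable $\Xi\ge0$ with $E\Xi\lesssim N_n$ such that
\begin{equation}\label{eq:lik}
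-\tfrac32nK(G)-\Xi\le\ell(G)\le-\tfrac12nK(G)+\Xi\quad\text{for all }G\in\G.
\end{equation}
Lemma \ref{lem:approx}(iii) gives $H\in\G$ with $O(N_n)$ atoms and $nK(H)\lesssim N_n\log^2n$. Lemma \ref{lem:dp} with $\tau=1-1/n$ then yields
\[\log\int e^{\ell}\,\d\Pi\ge-CN_n\log^2n-\Xi.\]
The Kullback--Leibler divergence of $\Pi_n$ from $\Pi$ is nonnegative, so the left side is at most $\int\ell\,\d\Pi_n$. Hence, by \eqref{eq:lik},
\begin{equation}\label{eq:post}
E\int K(G)\,\Pi_n(\d G)\lesssim\rho_n^{2\beta}\log^2n.
\end{equation}
Both upper bounds follow by convexity and the inversion inequality \eqref{eq:inv} with $\sigma=\rho_n$.
\end{proof}

\begin{remark}
The lower bound comes from moving the atoms of a posterior draw at random within very small cells. The resulting loss of likelihood can be repaired by adding a few atoms, at a small cost in prior mass. The prior therefore controls the positions within those cells, even when the data could detect a pattern common to all of them.
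\end{remark}

\section{Rates of convergence for ML estimation and $L^1$-Wasserstein deconvolution}\label{sec:ml}
The MLE exists by compactness. Differentiating the likelihood along segments of $\G$ gives the familiar condition (Lindsay 1995)
\begin{equation}\label{eq:kkt}
\Pn\big(p_G/p_{\hat G_n}\big)\le1\quad\text{for all }G\in\G.
\end{equation}
For this estimator the bounds match without logarithmic factors.

\begin{theorem}\label{thm:ml}
Assume {\rm(A1)} and {\rm(A2)}. Every version of the MLE satisfies
\[R_n(\hat G_n)\asymp\rho_n,\qquad\sup_{G_0\in\G}E\,d_{\mathrm H}(p_{\hat G_n},p_0)\lesssim\rho_n^\beta.\]
The lower bound already holds over mixing distributions with smooth densities between $1/2$ and $3/2$.
\end{theorem}

\begin{proof}
Since $\ell(\hat G_n)\ge0$, \eqref{eq:lik} gives
\begin{equation}\label{eq:mle}
E\,\ell(\hat G_n)+nE\,K(\hat G_n)\lesssim N_n.
\end{equation}
The upper bounds follow from this and \eqref{eq:inv}. The lower bound is proved in Appendix D.
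\end{proof}

\begin{remark}
The lower bound compares the uniform distribution with a perturbation of it that oscillates in the last coordinate, with period a small multiple of $\rho_n$. The two sampling densities are at Hellinger distance of order $\rho_n^\beta\gg n^{-1/2}$, so a simple test separates them. The MLE, however, reproduces only a fraction of the oscillation.
\end{remark}

\section{The minimax rate and its recovery by adding noise}\label{sec:minimax}
The following benchmarks are obtained by standard methods; see Fan (1991), Dedecker \emph{et al.} (2015) and Rousseau and Scricciolo (2024) for closely related results.

\begin{proposition}\label{prop:minimax}
Under {\rm(A1)} and {\rm(A2)}, $\inf_{\tilde G_n}R_n(\tilde G_n)\asymp n^{-1/(2\beta+d)}$, and the minimax Hellinger risk for $p_0$ is of order $\rho_n^\beta$. The upper bound on $\inf R_n$ uses only $|\hat f(t)|\gtrsim(1+|t|)^{-\beta}$.
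\end{proposition}

\begin{proof}
After subtracting a constant, a $1$-Lipschitz function on $\Y$ extends to a $1$-Lipschitz function supported in a fixed ball. Smooth it with a band-limited kernel of width $\sigma\le1$ and apply Plancherel's theorem. For $\nu=G-G'$ this gives
\begin{equation}\label{eq:fourier}
W_1(G,G')\lesssim\sigma+\Big(\int_{|t|\le1/\sigma}\frac{|\hat\nu(t)|^2}{1+|t|^2}\,\d t\Big)^{1/2}.
\end{equation}
Choose $\tilde G_n\in\G$ whose characteristic function is closest, in this weighted norm, to $\Pn e^{it\cdot X}/\hat f(t)$. Its risk is $O(\sigma+n^{-1/2}\sigma^{1-\beta-d/2})$. Take $\sigma=n^{-1/(2\beta+d)}$.

For the lower bounds, partition $\Y$ into congruent boxes $c$ of volume $V$ and last side $\sigma$, with $n\sigma^{2\beta}V\asymp1$. Fix a nonzero $\zeta\in C_c^\infty((0,1)^d)$ with $|\partial_d^\beta\zeta|\le1/2$, and let $\theta_c$ be $\partial_d^\beta\zeta$ rescaled to $c$. For signs $e=(e_c)$, let $G_e$ have density $1+\sum_ce_c\theta_c$. Since $t_d^\beta/\Phi(t)$ is bounded, $\|p_{\theta_c}\|_2^2\lesssim\sigma^{2\beta}V$. At distance at least one from $\Y$, \eqref{eq:reg} gives $|p_{\theta_c}|\lesssim\sigma^\beta Vf$. Thus neighbouring hypotheses have $\chi^2$-divergence $O(1/n)$.

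Let $e,e'$ differ in $k$ places, and put $\psi:=\sum_c(e_c-e_c')\theta_c$. Then $\int\psi\,\d(G_e-G_{e'})\asymp kV$. If the boxes are cubes, $\psi$ is $O(1/\sigma)$-Lipschitz, so $W_1(G_e,G_{e'})\gtrsim\sigma kV$. If they are $\sigma$-cells, \eqref{eq:L} gives $\|p_{G_e}-p_{G_{e'}}\|_1\gtrsim\sigma^\beta kV$. Assouad's lemma (Tsybakov 2009, Theorem 2.12) yields the two lower bounds. The Hellinger upper bound is part of Theorem \ref{thm:ml}.
\end{proof}

\begin{corollary}
Under {\rm(A1)} and {\rm(A2)}, the MLE is always rate-optimal for $p_0$ in the Hellinger metric. It is rate-optimal for $G_0$ in $W_1$ if and only if $m_1=\dots=m_d$. Otherwise both $R_n(\hat G_n)$ and $R_n(\GB)$ exceed the minimax risk by a positive power of $n$.
\end{corollary}

The loss is caused by fine detail in the easier directions, and it disappears when that detail is removed. Let $\phi_\sigma$ be the $N(0,\sigma^2I_d)$ density.

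\begin{theorem}\label{thm:noise}
Assume {\rm(A1)} and {\rm(A2)}, and put $\sigma:=(n^{-1}\log^{d+1}n)^{1/(2\beta+d)}$. Add independent $N(0,\sigma^2I_d)$ vectors to the observations, and compute the MLE and the Bayes estimator from the new data with the kernel $f_\sigma:=f\ast\phi_\sigma$. Both have maximal $W_1$-risk $O(\sigma)$.
\end{theorem}

\begin{proof}
By (A2), $f(x+u)\le Ce^{C|u|}f(x)$ for all $u$. Hence $f_\sigma\asymp f$, and $f_\sigma$ inherits the H\"older bound in \eqref{eq:reg}, uniformly in $\sigma\le1$.

Partition $\Y$ into $O(\sigma^{-d})$ cubes of diameter at most $\sigma$. As in Ghosal and van der Vaart (2001), replace $G\in\G$ on each cube by a discrete measure with the same moments of degree less than $\log n$. The result $G'$ has at most $M\asymp\sigma^{-d}\log^dn$ atoms. The Hermite expansion of a normal likelihood ratio gives
\[\|(G-G')\ast\phi_\sigma\|_1\le2\Big(\sum_{k\ge\log n}1/k!\Big)^{1/2}\lesssim n^{-2}.\]
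By the Cauchy--Schwarz inequality,
\[\|(G-G')\ast f_\sigma\|_*\lesssim\int|(G-G')\ast\phi_\sigma|(u)\,e^{C|u|}\,\d u\lesssim1/n.\]
Rounding atoms and weights produces an $O(1/n)$-net of the new model in $\|\cdot\|_*$, of log-cardinality $O(M\log n)=O(n\sigma^{2\beta})$.

Define $\ell$ and $K$ for the new model. Passing to the net changes $\ell$ and $nK$ by $O(1)$. Bernstein's inequality on the net therefore gives \eqref{eq:lik} with $E\Xi\lesssim n\sigma^{2\beta}$. Lemma \ref{lem:dp} is unchanged. The proofs of \eqref{eq:post} and \eqref{eq:mle} now bound the expected divergence by $O(\sigma^{2\beta})$ for both procedures. Finally, \eqref{eq:inv} holds at this $\sigma$ with $\nu\ast f_\sigma$ in place of $p_\nu$, because convolution with $\phi_\sigma$ changes a $1$-Lipschitz function by $O(\sigma)$.
\end{proof}

\section{Kernels on the line with algebraically decaying Fourier transforms}\label{sec:line}
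In dimension one, (A1) forces $Q=d$. The class of kernels proposed in the final section of Scricciolo (2018) is much larger, since it only requires $|t|^\beta|\hat f(t)|$ to have a positive limit. In that class the failure can be of any size.

\begin{theorem}\label{thm:line}
Let $d=1$, let $G_0$ be uniform on $[7/16,9/16]$, and let $r_n>0$ tend to zero. There is a bounded, continuous, positive density $f$ such that $(1+t^2)|\hat f(t)|$ is bounded away from zero and has a finite limit as $|t|\to\infty$, and such that, along a subsequence,
\[r_n^{-1}\min\big\{W_1(\hat G_n,G_0),\,W_1(\GB,G_0)\big\}\to\infty\quad\text{in probability}.\]
For the same $f$, the minimax risk over $\G$ is $O(n^{-1/5})$.
\end{theorem}

The proof is in Appendix E. For such a kernel, \eqref{eq:fourier} gives
\[W_1(G,G_0)^2\lesssim\|p_G-p_0\|_2\lesssim d_{\mathrm H}(p_G,p_0).\]
So Fourier decay alone guarantees no $L^2$ or Hellinger rate for the two density estimators either.

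\section{Final remarks}\label{sec:final}
Rates for likelihood-based deconvolution are usually derived from a Hellinger rate and an inversion inequality. Under (A1) and (A2) this route gives the true exponent of both estimators, including when that exponent is not minimax. No sharper analysis of these two estimators can close the gap.

The results have the following limits. The least favourable distributions in Theorems \ref{thm:bayes} and \ref{thm:ml} depend on $n$, and the power of $\log n$ in the Bayes risk is not determined. For $d\ge2$, (A1) excludes errors with independent coordinates, about which we make no claim. The kernel of Theorem \ref{thm:line} has very heavy tails. The worst behaviour of the two procedures under algebraic Fourier decay combined with light tails is not determined here.

\section*{Appendix A: Auxiliary results}
\emph{The kernel}. Put $[t]:=\sum_j|t_j|^{1/a_j}$, so that $|\Phi|\asymp(1+[t])^\beta$. By scaling, every monomial $t^\gamma$ of $\Phi$ has $a\cdot\gamma\le\beta$. Therefore
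\begin{equation}\label{eq:symbol}
|\partial^\gamma\Phi/\Phi|\lesssim(1+[t])^{-a\cdot\gamma},\qquad|\partial^\gamma(1/\Phi)|\lesssim(1+[t])^{-\beta-a\cdot\gamma}.
\end{equation}
Let $L$ be the differential operator with $Le^{it\cdot x}=\Phi(t)e^{it\cdot x}$. For $\psi\in C_c^\infty$ and any finite signed measure $\nu$,
\begin{equation}\label{eq:L}
\int\psi\,\d\nu=\int(L\psi)\,p_\nu\,\d x.
\end{equation}
If $\psi$ is adapted to an $h$-cell $c$, then $|L\psi|\lesssim h^{-\beta}\1_{c^*}$.

There is $0<\kappa\le1$ such that
\begin{equation}\label{eq:reg}
|\partial^\gamma f(x)|\lesssim f(x)\quad(|x|\ge1),\qquad|f(x+u)-f(x)|\lesssim|u|^\kappa f(x)\quad(x\in\R^d,\ |u|\le1).
\end{equation}
Indeed, a constant coefficient operator is hypoelliptic if its symbol satisfies $\partial^\gamma\Phi/\Phi\to0$ at infinity for all $\gamma\ne0$ (H\"ormander 1983, Sect.~11.1). By the closed graph theorem, each derivative of a solution of the homogeneous equation at the centre of a ball is then bounded by a constant times the supremum of the solution on that ball. The transpose of $L$ annihilates $f$ off the origin, so (A2) gives the first bound. Next, $\{[t]\le R\}$ has volume of order $R^Q$ and $Q<\beta$. Thus $(1+|t|^\kappa)\hat f$ is integrable for small $\kappa$, and $f$ is bounded and $\kappa$-H\"older. It is positive by (A2), and the second bound follows.

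By (A2), $p_G\asymp f$ uniformly over $\G$. In particular,
\[K(G)\asymp d_{\mathrm H}^2(p_G,p_0)\asymp P_0\log^2(p_G/p_0)\asymp\int(p_G-p_0)^2/f.\]

\emph{Inversion inequalities}. For $\nu=G-G'$ with $G,G'\in\G$, and $0<\sigma\le1$,
\begin{equation}\label{eq:inv}
W_1(G,G')\lesssim\sigma+\sigma^{1-\beta}\|p_\nu\|_1,\qquad\|p_\nu\|_*\lesssim W_1(G,G')^\kappa\lesssim\|p_\nu\|_1^{\kappa/\beta}.
\end{equation}
For the first inequality, mollify a compactly supported Lipschitz test function at width $\sigma$ and use \eqref{eq:L}, noting that $L$ has order $\beta$. The second follows from \eqref{eq:reg} and the choice $\sigma\asymp\|p_\nu\|_1^{1/\beta}$.

\emph{An oscillating perturbation}. Fix a nonzero $\zeta\in C_c^\infty((0,1)^d)$ and put
\begin{equation}\label{eq:theta}
\theta_h(y):=h^\beta\partial_d^\beta\big[\zeta(y)\cos(2\pi y_d/h)\big]=(2\pi)^\beta\zeta(y)\cos(2\pi y_d/h+\beta\pi/2)+O(h).
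\end{equation}
After multiplying $\zeta$ by a small constant, there is $c_0>0$ such that, for small $h$,
\begin{equation}\label{eq:thetaprop}
|\theta_h|\le\tfrac12,\quad\int\theta_h=0,\quad\int\theta_h^2\ge c_0,\quad|\partial^\gamma\theta_h|\lesssim h^{-\gamma_d},\quad\|p_{\theta_h}\|_*\lesssim h^\beta.
\end{equation}
For the last bound, $t_d^\beta/\Phi$ is bounded and the Fourier transform of $\zeta(y)\cos(2\pi y_d/h)$ is bounded in $L^1$. Hence $\|p_{\theta_h}\|_\infty\lesssim h^\beta$. At distance at least one from $\Y$, move $\partial_d^\beta$ onto $f$ and use \eqref{eq:reg}.

\emph{Adding atoms to a Dirichlet process}. Draw $M$ points from $G\sim\Pi$. By the P\'olya urn formula and conjugacy (Ferguson 1973; Blackwell and MacQueen 1973), the joint law of $G$ and the points, on the event that the points $y_1,\ldots,y_M$ are distinct, is given by
\begin{equation}\label{eq:dp}
G=w_0G'+\sum_{i=1}^Mw_i\delta_{y_i}\quad\text{under the measure}\quad\Pi(\d G')\,w_0^{\alpha(\Y)-1}\prod_{i=1}^M\d w_i\,\alpha(\d y_i),
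\end{equation}
where $w_i>0$ and $w_0:=1-\sum_{i\ge1}w_i>0$.

\begin{lemma}\label{lem:dp}
Let $\G_M$ be the set of elements of $\G$ with at most $M$ support points, where $1\le M\le n$. For $1/n\le\tau\le1-1/n$ and all data,
\[\int\sup_{H\in\G_M}e^{\ell((1-\tau)G'+\tau H)}\,\Pi(\d G')\le e^{CM\log n}\int e^{\ell(G)}\,\Pi(\d G).\]
\end{lemma}

\begin{proof}
Fix $G'$ and $H=\sum_iq_i\delta_{z_i}$. In \eqref{eq:dp}, restrict to $0\le w_i-\tau q_i\le n^{-3}$ and $|y_i-z_i|\le n^{-1/\kappa}$. There $w_0\ge1/(2n)$, so this set has measure at least $e^{-CM\log n}$. On it, $\ell(G)=\ell((1-\tau)G'+\tau H)+O(1)$ by \eqref{eq:reg}. Take the supremum over $H$ and integrate over $G'$.
\end{proof}

\section*{Appendix B: Entropy estimates}
Fix an integer $r>\beta+2Q+2d$. Call a signed measure \emph{balanced} if it annihilates all polynomials of degree less than $r$. By Carath\'eodory's theorem, a positive measure on a cell differs by a balanced measure from a positive measure with $O(1)$ atoms in that cell. Let $T_h\nu$ be the measure whose density on each $h$-cell is the polynomial of degree less than $r$ that makes $\nu-T_h\nu$ balanced there. By rescaling, this density is $O(|\nu|(c)/h^Q)$ on $c$. Parts (ii) and (iii) below follow the method of Birman and Solomjak (1967).

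\begin{lemma}\label{lem:approx}
\begin{itemize}
\item[\rm(i)] If $\nu=\sum_c\nu_c$, where $\nu_c$ is a balanced measure on the $h$-cell $c$ and $\|\nu_c\|\le w$, then $\|p_\nu\|_*\lesssim wh^{\beta-Q}$.
\item[\rm(ii)] For $0<\varepsilon\le1$, the set $\{p_G:G\in\G\}$ can be covered by $\exp(C\varepsilon^{-Q/\beta})$ balls of $\|\cdot\|_*$-radius $\varepsilon$.
\item[\rm(iii)] For $G\in\G$ and a scale $h$, there is $H\in\G$ with $O(h^{-Q})$ support points and $\|p_G-p_H\|_*\lesssim h^\beta\log(e/h)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $D:=\mathrm{diag}(h^{a_j})$, and let $\mu$ be $\nu_c$ rescaled to the unit cube. Then
\[p_{\nu_c}(y_c+Dx)=(2\pi)^{-d}h^{-Q}\int e^{-it\cdot x}\,\frac{\hat\mu(t)}{\Phi(D^{-1}t)}\,\d t.\]
For $\gamma\in\{0,1,2\}^d$ we have $|\partial^\gamma\hat\mu|\lesssim w\min(1,|t|^{r-|\gamma|})$. By \eqref{eq:symbol}, the $\gamma$th derivative of $1/\Phi(D^{-1}t)$ is $O(h^\beta[t]^{-\beta-a\cdot\gamma})$. By the choice of $r$, the corresponding derivatives of the quotient are $O(wh^\beta(1+[t])^{-\beta})$, which is integrable. Integration by parts gives
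\[|p_{\nu_c}(y_c+Dx)|\lesssim wh^{\beta-Q}\prod_j(1+x_j^2)^{-1}.\]
Summing over $c$ gives $\|p_\nu\|_\infty\lesssim wh^{\beta-Q}$. At distance at least one from $\Y$, Taylor's formula and \eqref{eq:reg} give $|p_\nu|\lesssim h^r\|\nu\|f\le wh^{r-Q}f$.

(ii) Put $h_i:=B^{-i}$ and $\nu_i:=(T_{h_{i+1}}-T_{h_i})G$. By (i), $p_G=p_{T_1G}+\sum_{i\ge0}p_{\nu_i}$ in $\|\cdot\|_*$. On each $h_i$-cell, $\nu_i$ belongs to a rescaled copy of a fixed finite-dimensional space of balanced measures. So $\nu_i$ is described by $D_i\asymp h_i^{-Q}$ coefficients, with $\ell^1$-norm $O(1)$.

Choose $I$ with $h_I^\beta\asymp\varepsilon$. Round the coefficients of $\nu_i$ towards zero to multiples of $\varepsilon h_i^{Q-\beta}(1+|i-I|)^{-2}$. By (i), the total error is $O(\varepsilon)$. Level $i$ is now coded by a vector in $\mathbb Z^{D_i}$ of $\ell^1$-norm at most
\[M_i\asymp h_I^{-Q}(h_i/h_I)^{\beta-Q}(1+|i-I|)^2.\]
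For integers $k,M$, at most $2^{k\wedge M}\binom{k+M}{k}$ vectors in $\mathbb Z^k$ have $\ell^1$-norm at most $M$. Level $i$ thus contributes $O((D_i\wedge M_i)(1+|i-I|))$ to the logarithm of the covering number. These terms sum to $O(h_I^{-Q})$. The term $T_1G$ adds $O(\log(e/\varepsilon))$.

(iii) Starting from $\Y$, subdivide an $s$-cell $c$ whenever $G(c)s^{\beta-Q}>h^\beta$. The process stops after $O(\log(e/h))$ levels. At scale $s$, at most $\min(s^{-Q},s^{\beta-Q}h^{-\beta})$ cells are subdivided, so there are $O(h^{-Q})$ terminal cells. Apply Carath\'eodory's theorem on each of them. By (i), each level contributes an error $O(h^\beta)$.
\end{proof}

\begin{lemma}\label{lem:lik}
Uniformly in $G_0\in\G$ and $0<\varepsilon\le1$,
\begin{equation}\label{eq:dudley}
E\sup_{\|p_G-p_{G'}\|_*\le\varepsilon}\big|n(\Pn-P_0)\log(p_G/p_{G'})\big|\lesssim\sqrt n\,\varepsilon^{1-Q/(2\beta)}.
\end{equation}
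Moreover, \eqref{eq:lik} holds with $\Xi\ge0$ and $E\Xi\lesssim N_n$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, the process $\sqrt n(\Pn-P_0)\log(p_G/p_0)$ has sub-Gaussian increments with respect to $\|\cdot\|_*$. Dudley's entropy bound and Lemma \ref{lem:approx}(ii) give \eqref{eq:dudley}.

Take a $\rho_n^\beta$-net of the model with $e^{O(N_n)}$ points. For fixed $\eta>0$ and any $x>0$, Bernstein's inequality shows that, with probability at least $1-e^{-x}$, every net point $G'$ satisfies
\[|\ell(G')+nK(G')|\le\eta nK(G')+C_\eta(N_n+x).\]
The net point nearest to $G$ has $K(G')\lesssim K(G)+\rho_n^{2\beta}$. Choose $\eta$ small and add \eqref{eq:dudley} at $\varepsilon=\rho_n^\beta$, where its right side equals $N_n$.
\end{proof}

\section*{Appendix C: Lower bound for the Dirichlet process posterior}
\emph{Proof of the lower bounds in Theorem \ref{thm:bayes}}. Write $\rho=\rho_n$, $N=N_n$ and $\Lambda=\log n$. Put $w:=\Lambda^5/N$ and $\varepsilon:=\rho^\beta\Lambda^{-14}$. Choose scales $v,u,h$ and a weight $\tau$ such that
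\[v^{-Q}\asymp N\Lambda^{-7},\qquad\tau=\varepsilon v^{-\beta},\qquad wu^{\beta-Q}\asymp\varepsilon,\qquad \frac w{u^Q}\,\frac hu\asymp\frac\tau\Lambda.\]
Each of $v,u,h$ has the order of $\rho$ times a fixed power of $\Lambda$. Also $h\ll u\ll\rho\ll v$ and $1/n\le\tau\le\Lambda^{-14}$. Let the true distribution $G_0=G_{0,n}$ have density $1+\theta$, where $\theta:=\theta_h$.

\smallskip
\emph{Step 1: most of the mass lies in light cells}. Let $\mathscr K:=\{G:K(G)\le\rho^{2\beta}\Lambda^4\}$. By \eqref{eq:post}, $\Pi_n(\mathscr K)\to1$ in probability. For cells $c$ at a scale of order $\rho$, \eqref{eq:L} applied to $\chi_c$ gives
\[G(c)\lesssim\rho^Q+\rho^{-\beta}\int_{c^*}|p_G-p_0|.\]
Hence $\sum_cG(c)^2\lesssim\rho^Q+\rho^{Q-2\beta}K(G)\lesssim\Lambda^4/N$ on $\mathscr K$. The same bound then holds for the finer $u$-cells. Call a $u$-cell \emph{heavy} if $G(c)>w$, and \emph{light} otherwise. On $\mathscr K$, the heavy cells have total mass $O(1/\Lambda)$.

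\smallskip
\emph{Step 2: rearrangements can be repaired}. Call $G'\in\G$ a \emph{rearrangement} of $G$ if it gives every $h$-cell the same mass as $G$ and coincides with $G$ on the heavy cells. We claim that there is $M\asymp N\Lambda^{-7}$ such that, with probability tending to one,
\begin{equation}\label{eq:repair}
\ell(G)\le N\Lambda^{-6}+\sup_{H\in\G_M}\ell\big((1-\tau)G'+\tau H\big)
\end{equation}
for all $G\in\mathscr K$ and all rearrangements $G'$ of $G$.

Let $\nu:=G-G'$. In the rescaled coordinates of a $u$-cell, a monomial of degree less than $r$ varies by $O(h/u)$ over each $h$-cell. Its integral against $\nu$ over the $u$-cell is therefore $O(wh/u)$. So the density of $T_u\nu$ is $O(wu^{-Q}h/u)=o(\tau)$, and
\[H_0:=G_0+\frac{1-\tau}\tau\,T_u\nu\]
is a probability measure with density at most $2$. Carath\'eodory's theorem on the $v$-cells gives $H\in\G_M$ such that $H-H_0$ is balanced on each of them. Put
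\[G_1:=(1-\tau)G+\tau G_0,\qquad G_2:=(1-\tau)G'+\tau H.\]
Then $G_2-G_1=\tau(H-H_0)+(1-\tau)(T_u\nu-\nu)$. By Lemma \ref{lem:approx}(i), the function $q:=p_{G_2}-p_{G_1}$ satisfies
\[\|q\|_*\lesssim\tau v^\beta+wu^{\beta-Q}\lesssim\varepsilon.\]

By concavity and \eqref{eq:lik}, $\ell(G_1)\ge(1-\tau)\ell(G)\ge\ell(G)-\tau\Xi$. By convexity, $G_1\in\mathscr K$. Since $\int q=0$,
\[K(G_2)-K(G_1)\le-\int q\Big(\frac{p_0}{p_{G_1}}-1\Big)+C\varepsilon^2\lesssim\varepsilon\rho^\beta\Lambda^2=\frac{N\Lambda^{-12}}n.\]
Finally, \eqref{eq:dudley} bounds the centred part of $\ell(G_2)-\ell(G_1)$, uniformly, by a random variable with mean $O(N\Lambda^{-14(1-Q/(2\beta))})=O(N\Lambda^{-7})$. Markov's inequality gives \eqref{eq:repair}.

\smallskip
\emph{Step 3: randomizing the atoms}. Under $\Pi$, write $G=\sum_jw_j\delta_{y_j}$, where the $y_j$ are independent draws from $\alpha/\alpha(\Y)$, independent of the weights. Let $\mathscr F$ be generated by the weights, the $h$-cell containing each atom, and the exact positions of the atoms in heavy cells. The weights and cell labels determine which cells are heavy. So, given $\mathscr F$, the remaining atoms are independent, each distributed as $\alpha$ conditioned on its $h$-cell.

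By \eqref{eq:theta} and the continuity of the density of $\alpha$, the conditional mean of $\theta(y_j)$ for these atoms is $o(1)$, uniformly. Their squared weights sum to at most $w$. Let $\mathscr A$ be the event that the $G$-integral of $\theta$ over the light cells exceeds $c_0/4$. Hoeffding's inequality gives
\[\Pi(\mathscr A\mid\mathscr F)\le e^{-c'/w}=e^{-c'N\Lambda^{-5}}.\]

Let $G'$ be a conditionally independent copy of $G$ given $\mathscr F$. It is a rearrangement of $G$ and has law $\Pi$. Fix data for which \eqref{eq:repair} holds. Using \eqref{eq:repair}, then conditional independence, and then Lemma \ref{lem:dp}, we obtain
\begin{align*}
\int_{\mathscr A\cap\mathscr K}e^{\ell}\,\d\Pi
&\le e^{N\Lambda^{-6}-c'N\Lambda^{-5}}\int\sup_{H\in\G_M}e^{\ell((1-\tau)G'+\tau H)}\,\Pi(\d G')\\
&\le e^{CN\Lambda^{-6}-c'N\Lambda^{-5}}\int e^\ell\,\d\Pi.
\end{align*}
Thus $\Pi_n(\mathscr A\cap\mathscr K)\to0$ in probability.

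Together with Step 1, this shows that $\Pi_n(\int\theta\,\d G\le c_0/3)\to1$ in probability. As $\theta$ is bounded, $\int\theta\,\d\GB\le c_0/2$ with probability tending to one. On the other hand, $\int\theta\,\d G_0=\int\theta^2\ge c_0$, and $\theta$ is $O(1/h)$-Lipschitz. So posterior draws and the posterior mean are at $W_1$-distance at least a constant times $h$ from $G_0$. This proves both lower bounds.\qed

\section*{Appendix D: Lower bound for the MLE}
Fix $\lambda,\tau\in(0,1)$, to be chosen at the end, and let $h$ be the largest scale not exceeding $\lambda\rho_n$. Then
\begin{equation}\label{eq:h}
N_nh^Q\le\lambda^Q,\qquad h^{-\beta}\sqrt{h^Q/n}=O_\lambda(h^Q).
\end{equation}
In this appendix, constants do not depend on $\lambda$ or $\tau$ unless they carry a subscript. The terms $o(\cdot)$ may depend on both. Events are said to be \emph{likely} if their probability tends to one uniformly in $G_0$. We write $\G-\G$ for the set of differences of elements of $\G$.

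The first lemma is an empirical version of \eqref{eq:L}.

\begin{lemma}\label{lem:local}
For each $h$-cell $c$, let $\psi_c$ be a nonrandom function adapted to $c$. It is likely that, for all $c$ and all $\nu\in\G-\G$, we have $\Pn(c^*)\asymp h^Q$ and
\[\Big|\int\psi_c\,\d\nu\Big|\le Ch^{-\beta}\,\Pn\big(|p_\nu|\1_{c^*}\big)+h^{Q+\kappa/2}.\]
\end{lemma}

\begin{proof}
The first claim follows from Chernoff's bound, as $nh^Q$ grows like a power of $n$. Put $g:=L\psi_c/p_0$. Then $|g|\lesssim h^{-\beta}\1_{c^*}$ and $\int\psi_c\,\d\nu=P_0(gp_\nu)$, so it suffices to bound $(\Pn-P_0)(gp_\nu)$. Write
\[p_\nu(x)=p_\nu(y_c)+\int k_y(x)\,\nu(\d y),\qquad k_y(x):=f(x-y)-f(y_c-y).\]
On $c^*$ we have $|k_y|\lesssim h^\kappa$. Apply Bernstein's inequality for all cells and for all $y$ in a grid of polynomial size, and extend to all $y\in\Y$ by H\"older continuity. By \eqref{eq:h}, it is likely that
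\[|(\Pn-P_0)g|\le C_\lambda h^Q\sqrt{\log n},\qquad\sup_y|(\Pn-P_0)(gk_y)|\le C_\lambda h^{Q+\kappa}\sqrt{\log n}.\]
Averaging over the observations in $c^*$ gives $|p_\nu(y_c)|\lesssim h^\kappa+h^{-Q}\Pn(|p_\nu|\1_{c^*})$. Therefore
\[|(\Pn-P_0)(gp_\nu)|\le C_\lambda\sqrt{\log n}\,\big\{h^{Q+\kappa}+\Pn(|p_\nu|\1_{c^*})\big\},\]
which is within the stated bound for large $n$.
\end{proof}

Call an $h$-cell \emph{charged} if $\hat G_n(c)\ge\tau h^Q$. There are at least $\lambda^{-Q}N_n$ cells. The next lemma shows that only $O(N_n)$ of them are charged.

\begin{lemma}\label{lem:sparse}
There is a likely event $\Omega$ such that the number $J$ of charged cells satisfies $E(J\1_\Omega)\lesssim N_n$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the event of Lemma \ref{lem:local} for the functions $\chi_c$, intersected with
\[\sup_{\nu\in\G-\G}\big|(\Pn-P_0)(|p_\nu|/f)\big|\le n^{-1/3}.\]
The latter event is likely by Lemma \ref{lem:approx}(ii) and Dudley's bound. We work on $\Omega$ and write $\hat p:=p_{\hat G_n}$.

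Choose a family $\mathscr C$ of at least $2^{-d}J$ charged cells, no two of which touch. Consider the signed measures $\nu=\sum_{c\in\mathscr C}\xi_c\,\hat G_n|_c$ of total mass zero. They form a space of dimension $|\mathscr C|-1$. Associate with $\nu$ the vector
\[v:=\big(p_\nu(X_j)/\hat p(X_j)\big)_{j\le n}\in\R^n.\]
If $\max_c|\xi_c|\le1$, then $\hat G_n\pm\nu\in\G$. By \eqref{eq:kkt} and linearity, $\sum_jv_j=0$ for every $\nu$ in the space.

We claim that, for large $n$,
\begin{equation}\label{eq:feasible}
\|v\|_2^2\le\|v\|_\infty\quad\Longrightarrow\quad\max_c|\xi_c|<1.
\end{equation}
Suppose not. Dividing by $\max_c|\xi_c|\ge1$ preserves the left side, so we may assume $\max_c|\xi_c|=1$. Then $\nu\in\G-\G$ and $\|v\|_2\le1$. The definition of $\Omega$ gives $\|p_\nu\|_1\lesssim n^{-1/3}$. By \eqref{eq:inv}, $\|v\|_\infty=o(1)$, and hence $\|v\|_2=o(1)$. For a cell with $|\xi_c|=1$, Lemma \ref{lem:local}, the Cauchy--Schwarz inequality and \eqref{eq:h} now give
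\[\tau h^Q\le\Big|\int\chi_c\,\d\nu\Big|\lesssim h^{-\beta}\sqrt{h^Q/n}\,\|v\|_2+h^{Q+\kappa/2}=o(h^Q).\]
This contradiction proves \eqref{eq:feasible}. In particular, $\nu\mapsto v$ is injective.

Let $\Gamma$ be the orthogonal projection of $\R^n$ onto the range of this map. For $i\le n$, let $v$ be $-1/2$ times the $i$th column of $\Gamma$. Then $v_i=-\Gamma_{ii}/2$, $\|v\|_2^2=\Gamma_{ii}/4$ and $\|v\|_\infty\le1/2$. By \eqref{eq:feasible}, the corresponding measure $\hat G_n+\nu$ belongs to $\G$.

Let $\hat p_{-i}$ be the fitted density of an MLE computed without $X_i$. Use first the optimality of $\hat p$, and then that of $\hat p_{-i}$:
\[\log\frac{\hat p(X_i)}{\hat p_{-i}(X_i)}\ge\sum_{j\ne i}\log\frac{\hat p_{-i}(X_j)}{\hat p(X_j)}\ge\sum_{j\ne i}\log(1+v_j)\ge-v_i-\|v\|_2^2=\frac{\Gamma_{ii}}4.\]
Off $\Omega$ the first inequality still holds, and its right side is nonnegative. Sum over $i$ and take expectations. Since $X_i$ is independent of $\hat p_{-i}$,
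\[\tfrac14E\big[(|\mathscr C|-1)\1_\Omega\big]\le E\,\ell(\hat G_n)+nE\,K(\hat G_{n-1})\lesssim N_n\]
by \eqref{eq:mle}.
\end{proof}

Let $G^0$ be uniform on $\Y$, and let $G^1$ have density $1+\theta_h$. Take independent pairs $(X_i,X_i')$, each a maximal coupling of $p_{G^0}$ and $p_{G^1}$. Denote the two empirical measures by $\Pn,\Pn'$, the two MLEs by $\hat G^0,\hat G^1$, and their fitted densities by $\hat p^0,\hat p^1$. Each fit is only known to be within $O(\rho_n^\beta)$ of its target. The next lemma shows that the two fits are within $O(h^\beta)$ of each other.

\begin{lemma}\label{lem:stable}
With probability tending to one, $g:=|\hat p^1-\hat p^0|/f$ satisfies $\Pn g^2\lesssim h^{2\beta}$.
\end{lemma}

\begin{proof}
Put $\eta:=h^\beta$ and $S:=n^{-1}\sum_{i:X_i\ne X_i'}(\delta_{X_i}+\delta_{X_i'})$. The mean measure of $S$ has density $|p_{\theta_h}|\lesssim\eta f$. By \eqref{eq:kkt} for both samples,
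\begin{equation}\label{eq:two}
\Pn g^2\lesssim\Pn\Big(\frac{\hat p^1}{\hat p^0}+\frac{\hat p^0}{\hat p^1}-2\Big)\le(\Pn-\Pn')\Big(\frac{\hat p^0}{\hat p^1}-1\Big)\lesssim Sg.
\end{equation}
By \eqref{eq:mle} and \eqref{eq:inv}, with probability tending to one $g$ belongs to the class
\[\{|p_\nu|/f:\ \nu\in\G-\G,\ \|p_\nu\|_*\le\rho_n^{\kappa/2}\}.\]
By Lemma \ref{lem:approx}(ii), this class has an $\eta$-net in the supremum norm with $\exp(Ch^{-Q})$ elements. Chernoff's bounds for nonnegative bounded variables show that, with probability tending to one, $S1\lesssim\eta$ and every net element $g'$ satisfies
\[Sg'\lesssim\eta\int g'f+\frac{\rho_n^{\kappa/2}}{nh^Q},\qquad\int g'f\lesssim\Pn g'+\frac{\rho_n^{\kappa/2}}{nh^Q}.\]
The last term in each bound is $o(\eta^2)$. Passing from the net to $g$ gives $Sg\lesssim\eta\Pn g+\eta^2$. By \eqref{eq:two}, $\Pn g^2\lesssim\eta(\Pn g^2)^{1/2}+\eta^2$, which proves the lemma.
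\end{proof}

\noindent\emph{Proof of the lower bound in Theorem \ref{thm:ml}}. Put $\nu:=\hat G^1-\hat G^0$. By \eqref{eq:thetaprop} and a smooth partition of unity, $\theta_h=\sum_c\psi_c$ with $\psi_c$ adapted to the $h$-cell $c$. Call $c$ \emph{active} if $c^*$ meets a cell charged by $\hat G^0$ or by $\hat G^1$.

An inactive cell has $|\int\psi_c\,\d\nu|\lesssim\tau h^Q$, so all inactive cells together contribute $O(\tau)$ to $\int\theta_h\,\d\nu$. By Lemma \ref{lem:sparse} for both samples and Markov's inequality, with probability at least $2/3$ there are $O(N_n)$ active cells. The boxes $c^*$ have bounded overlap. By Lemmas \ref{lem:local} and \ref{lem:stable} and the Cauchy--Schwarz inequality, the active cells contribute at most
\[Ch^{-\beta}(\Pn g^2)^{1/2}(N_nh^Q)^{1/2}+h^{\kappa/2}\le C\lambda^{Q/2}+o(1).\]

Choose $\lambda$ and $\tau$ small. For large $n$, we then have $|\int\theta_h\,\d\nu|\le c_0/2$ with probability at least $1/2$. But $\int\theta_h\,\d(G^1-G^0)\ge c_0$, and $\theta_h$ is $O(1/h)$-Lipschitz. Hence
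\[E\,W_1(\hat G^0,G^0)+E\,W_1(\hat G^1,G^1)\gtrsim h\ge\lambda\rho_n/B.\]
This is the required bound.\qed

\section*{Appendix E: Arbitrarily slow convergence on the line}
\emph{Proof of Theorem \ref{thm:line}}. The bound on the minimax risk follows from Proposition \ref{prop:minimax}. The kernel will be a Laplace density plus pairs of thin spikes, placed so that their Fourier transforms nearly cancel.

\smallskip
\emph{Step 1: the kernel}. Let $k$ be a smooth density supported in $[-1,1]$ with $k(0)>0$, and put $k_s:=s^{-1}k(\cdot/s)$. For a large integer $n$, let $J:=n^{40}$ and $z_l:=n+10l+U_l$ for $1\le l\le J$, where the $U_l$ are independent with density $k$. Hoeffding's inequality on a grid of polynomial size shows that some realization satisfies
\[\Big|J^{-1}\sum_le^{itz_l}\Big|\le|\hat k(t)|+Cn^{-19}\quad\text{for }|t|\le n^6.\]
Fix such a realization and define the density
\[g_n(x):=\frac1{2J}\sum_{l=1}^J\big\{k_{n^{-3}}(x-z_l)+k_{n^{-5}}(x-z_l-\tfrac14)\big\}.\]
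We call the two kinds of spike \emph{wide} and \emph{tall}. We have $|\hat g_n(t)|\le C(1+|t|)^{-3}$, with $C$ independent of $n$. For $|t|\le n^6$ this follows from the choice of the $z_l$. For $|t|>n^6$ it follows from the rapid decay of $\hat k$, since $n^{-5}|t|\ge|t|^{1/6}$.

Let $f_{\mathrm L}(x):=e^{-|x|}/2$ and
\[f:=\Big(1-\sum_{j\ge1}\pi_j\Big)f_{\mathrm L}+\sum_{j\ge1}\pi_jg_{n_j}.\]
The weights $\pi_j$ and sample sizes $n_j$ are chosen recursively, starting from a large constant $n_0$. Given the first $j-1$ terms, let $C_j<\infty$ bound $g(x-y)/g(x-y')$ over all $x\in\R$, all $y,y'\in\Y$, and all $g=bf_{\mathrm L}+\sum_{i<j}\pi_ig_{n_i}$ with $1/2\le b\le1$. Put $\pi_j:=2^{-j}/n_{j-1}$ and choose $n_j$ so that
\[n_j\ge n_{j-1}^{41},\qquad n_j\pi_j\ge j,\qquad jr_{n_j}\le\pi_je^{-2C_j/\pi_j}.\]
Since $\sum_j\pi_j\le1/n_0$ is small, $f$ has the stated properties. The constants below do not depend on $j$.

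\smallskip
\emph{Step 2: the sample}. Let $n=n_j$, and let $I$ index the observations whose error comes from $g_n$. With probability tending to one as $j\to\infty$, the following statements hold.
\begin{itemize}
\item[--] No error comes from a later term, and all errors outside $I$ are smaller than $n/2$ in absolute value.
\item[--] $|I|\ge n\pi_j/2$, and at least $n\pi_j/4$ of the errors in $I$ come from wide spikes.
\item[--] The true values $Y_i$, $i\in I$, are at mutual distance at least $n^{-5/2}$.
\end{itemize}
We fix such a sample. For $i\notin I$, the function $y\mapsto f(X_i-y)$ varies on $\Y$ by a factor of at most $C_j$. For $i\in I$, it is the sum of a wide spike, a tall spike and a background smaller than $e^{-n}$. Each spike has integral $\pi_j/(2J)$. One lies within $2n^{-3}$ of $Y_i$. The other lies within $2n^{-3}$ of $Y_i-1/4$ or of $Y_i+1/4$, and hence in
\[D:=\{y\in\Y:\ \mathrm{dist}(y,[7/16,9/16])\ge1/10\}.\]
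Spikes belonging to different $i\in I$ are disjoint. Note that $W_1(G,G_0)\ge G(D)/10$ for every $G\in\G$.

\smallskip
\emph{Step 3: the MLE}. Write $\hat p:=p_{\hat G_n}$. Condition \eqref{eq:kkt} at point masses reads
\begin{equation}\label{eq:point}
\frac1n\sum_{i=1}^n\frac{f(X_i-y)}{\hat p(X_i)}\le1\quad\text{for all }y\in\Y.
\end{equation}
Taking $y$ at the centre of the tall spike gives $\hat p(X_i)\gtrsim n^4\pi_j/J$ for $i\in I$. The wide spike and the background contribute only $O(n^3\pi_j/J)$ to $\hat p(X_i)$. So at least half of $\hat p(X_i)$ comes from the tall spike. If the true error came from a wide spike, the tall one lies in $D$. Integrating \eqref{eq:point} over $D$ against $\hat G_n$ gives $\hat G_n(D)\ge\pi_j/8\ge jr_n/8$.

\smallskip
\emph{Step 4: the Bayes estimator}. Let $Y_1^*,\ldots,Y_n^*$ be the latent variables of the Bayesian model. For $i\in I$, add a label saying whether the error came from $g_n$ or from the background. By the P\'olya urn formula, given the other latent variables, the posterior odds of the background are $O(ne^{-n}J/\pi_j)=o(1/n)$. So the event $\mathscr E$ that all these labels are $g_n$ has posterior probability tending to one.

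On $\mathscr E$, the $Y_i^*$ with $i\in I$ are distinct. By \eqref{eq:dp}, we can write $G=w_0G'+\sum_{i\in I}w_i\delta_{Y_i^*}$, and the posterior given $\mathscr E$ is proportional to
\[\Pi(\d G')\,w_0^{\alpha(\Y)-1}\prod_{i\in I}g_n(X_i-Y_i^*)\,\d w_i\,\alpha(\d Y_i^*)\prod_{i\notin I}p_G(X_i).\]
Moving $Y_i^*$ changes the last product by a factor of at most $(1+C_jw_i)^n$. The two spikes have comparable integrals against $\alpha$. Thus, given all the other variables in this display, $Y_i^*\in D$ has probability at least $c'e^{-C_jnw_i}$. Since $\sum_{i\in I}w_i\le1$, Jensen's inequality gives
\[\sum_{i\in I}\Pi_n(Y_i^*\in D\mid\mathscr E)\ge c'|I|e^{-C_jn/|I|}\gtrsim n\pi_je^{-2C_j/\pi_j}.\]
By conjugacy,
\[\GB(D)\ge\frac1{n+\alpha(\Y)}\sum_{i\in I}\Pi_n(Y_i^*\in D)\gtrsim jr_n.\]
Letting $j\to\infty$ completes the proof.\qed

\end{document}
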